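\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ebar}{\overline{\mathcal{E}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{\Large An Elementary Proof of the Nonstationarity-Complexity Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much empirical process theory does the nonstationarity-complexity tradeoff require? Capponi, Huang, Sidaoui, Wang and Zou bound the prediction error of rolling-window least squares by misspecification, local Rademacher complexity and drift. Their proof rests on Talagrand's concentration inequality, symmetrization, contraction, and a localization theorem for reweighted classes. We prove the same bound without citing any of these. A short inequality about one observation extends to the whole sample by induction, and a dyadic union bound finishes the argument. The assumptions are unchanged and the constants are explicit. We also recover the refined bound and the guarantee for jointly selecting a model class and a training window.
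\end{abstract}

\noindent{\bf Keywords:} Non-stationarity, Local Rademacher complexity, Least squares, Oracle inequality, Model selection

\section{Introduction}\label{sec-intro}

How well can a model fitted to old data predict a new observation? The main theorem of \citet{CHS25}, their \emph{prediction error bound}, answers this for least squares over an arbitrary bounded class. With probability at least $1-\delta$, the excess risk is at most a constant times the sum of three terms. The first is the approximation error of the class. The second is $r+\log(1/\delta)/n$, where $r$ is a critical radius and $n$ is the sample size. The third is the drift of the distribution over the training window.

Nearly all of the difficulty lies in the second term. The bounded differences inequality gives deviations of order $n^{-1/2}$, which is too slow. The original proof therefore uses Talagrand's inequality for empirical processes \citep{Tal96,Mas00}, inside a version of the localization theorem of \citet{BBM05} adapted to non-identical distributions. Talagrand's inequality says that a supremum is close to its mean. The prediction error bound needs less, since it tolerates any constant factor in front of that mean. This suggests a question:
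\begin{center}
\emph{Can a constant factor be traded for the concentration theory in the proof?}
\end{center}

We show that it can. Subtract twice the variance from each term of the empirical process. The logarithm of the exponential moment of the supremum is then at most a constant times the Rademacher average of the class (Lemma~\ref{lem-comparison}). For one observation, this follows from $e^v\le 1+v+v^2$ and the triangle inequality. Jensen's inequality carries it to $n$ independent observations, whatever their distributions. This one induction does the work of concentration, symmetrization and contraction. Markov's inequality on dyadic shells then gives the theorem. Appendix~\ref{app-tradeoff} contains the entire proof and cites no external result.

Section~\ref{sec-setup} fixes the setting, and Section~\ref{sec-tradeoff} states the bound and the two lemmas behind it. Section~\ref{sec-select} derives the model selection guarantees of \citet{CHS25}, for which we use one published inequality about scalar sums. Section~\ref{sec-conclusions} closes with the scope of the method. All proofs appear in the appendices.

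\subsection{Related Literature}

Two lines of work are relevant: localized risk bounds, and inequalities for suprema of random processes.

The standard route to fast rates is that of \citet{BBM05}; see \citet{vdL26} for a recent exposition. The variance-risk relation and the dyadic shells that we use are classical parts of this theory. \citet{LRS15} localize instead by placing a negative quadratic term inside the supremum, and we borrow that idea. The closest earlier work is that of \citet{KRV22}, who replace Talagrand's inequality by a bound on the moment generating function of an offset process with i.i.d.\ data. Their proof applies symmetrization, then contraction, then an exponential Efron--Stein inequality. It thus still depends on a general concentration theorem, which ours does not. Under drift, \citet{BNa26a,BNa26b} obtain fast rates for weighted risk minimization, with different assumptions and different measures of drift.

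Lemma~\ref{lem-comparison} is modeled on the McMullen--Vitale inequality $\log\EE\exp\sup_f(X_f-\frac12\var X_f)\le\EE\sup_fX_f$ for centered Gaussian processes \citep{Vit96}. Two devices in its proof are also known. Induction with an arbitrary offset, together with the identity for averaging over one sign, is how \citet{MZh03} and \citet{Mau16} prove contraction inequalities. Comparing a supremum with its value at the leave-one-out maximizer is a step in the entropy-method proof of \citet{Bou02}. Other routes to Talagrand's inequality use concentration on the discrete cube \citep{Pan03} or infimum-convolution inequalities \citep{Sam07}. Our contribution is the direct one-observation argument that makes such tools unnecessary here. We are not aware of an earlier occurrence of it.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $v_+=\max\{v,0\}$. The symbol $\lesssim$ hides a universal constant. Total variation distance is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, so the means under $P$ and $Q$ of a function with range of length $B$ differ by at most $B\TV(P,Q)$. The variables $\varepsilon_i$ are independent uniform signs, independent of the data. As in \citet{CHS25}, suprema are taken to be measurable and the minimizers in Section~\ref{sec-setup} are taken to exist.

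\section{Framework for Least Squares under Non-Stationarity}\label{sec-setup}

An observation $z=(x,y)\in\mathcal X\times\RR$ from period $\tau$ has law $P_\tau$. We predict at time $t\ge2$ using a class $\cF$ of functions on $\mathcal X$. The assumptions are those of \citet{CHS25}.

\begin{assumption}[Independent data]\label{as-indep}
All observations, within and across periods, are independent.
\end{assumption}

\begin{assumption}[Boundedness]\label{as-bounded}
For some $M\ge1$, all responses and all functions in $\cF$ take values in $[-M,M]$.
\end{assumption}

Let $L_\tau(f)=\EE_{P_\tau}(f(x)-y)^2$ and $\|f\|_\tau^2=\EE_{P_\tau}f(x)^2$. Let $f_\tau^*:\mathcal X\to[-M,M]$ be the regression function of $P_\tau$. The excess risk is
\[
\cE_\tau(f)=L_\tau(f)-L_\tau(f_\tau^*)=\|f-f_\tau^*\|_\tau^2.
\]

Fix a window $k\in[t-1]$. List the $n=n_{t,k}$ training observations from periods $t-k,\dots,t-1$ as $z_i=(x_i,y_i)$, and let $\tau_i$ be the period of $z_i$. Let $\widehat f$ minimize $\sum_i(f(x_i)-y_i)^2$ over $\cF$, and let $\bar f$ minimize $L_t$ over $\cF$.

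The local Rademacher complexity is
\[
\mathfrak R(s)=\EE\sup_{f\in\cF:\ \rho(f)\le s}\ \frac1n\sum_{i=1}^n\varepsilon_if(x_i),
\qquad\text{where}\quad
\rho(f)=\frac1n\sum_{i=1}^n\|f-\bar f\|_{\tau_i}^2.
\]
A function $\psi\ge0$ is \emph{subroot} if $\psi$ is nondecreasing and $\psi(s)/\sqrt s$ is nonincreasing. The \emph{critical radius} $r=r_{t,k}(\cF)$ is the infimum of those $r'>0$ for which some subroot $\psi$ has $\psi(r')=r'$ and dominates $\mathfrak R$ on $[r',\infty)$.\footnote{Fixed points are positive, as in \citet{BBM05}. If zero were allowed, $\psi(s)=\sqrt s$ would give every class radius zero.} Such a $\psi$ satisfies $\psi(s)\le\sqrt{r's}$ for $s\ge r'$. Letting $r'$ approach $r$ gives the only property of $r$ that we need:
\begin{equation}\label{eq-radius}
\mathfrak R(s)\le\sqrt{rs}\qquad\text{for all }s>r.
\end{equation}

\section{The Nonstationarity-Complexity Tradeoff}\label{sec-tradeoff}

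We first state the bound, and then describe the two steps of its proof.

\subsection{Formal Statement of the Tradeoff}

\citet{CHS25} use two measures of drift. The first is based on total variation, and the second separates conditional shift from covariate shift:
\[
V_k=\max_{t-k\le\tau<t}\TV(P_\tau,P_t),
\qquad
\Gamma_k=\max_{t-k\le\tau<t}\big\{\|f_\tau^*-f_t^*\|_t^2+D_\tau\big\},
\]
where $D_\tau=\sup_{f\in\cF,\,\tau'\in[t]}\big|\|f-f_{\tau'}^*\|_\tau^2-\|f-f_{\tau'}^*\|_t^2\big|$.

\begin{theorem}[Prediction error bound]\label{thm-main}
Under Assumptions~\ref{as-indep} and~\ref{as-bounded}, take any $\delta\in(0,1)$ and put
\begin{equation}\label{eq-gamma}
\gamma=2^{18}M^2\,r_{t,k}(\cF)+2^{11}M^2\,\frac{\log(1/\delta)}{n_{t,k}}.
\end{equation}
With probability at least $1-\delta$, both of the following hold:
\begin{align}
\cE_t(\widehat f)&\le 3\min_{f\in\cF}\cE_t(f)+\gamma+32M^2V_k,\label{eq-main}\\
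\cE_t(\widehat f)&\le 12\min_{f\in\cF}\cE_t(f)+2\gamma+14\,\Gamma_k.\label{eq-refined}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app-main}.
\end{proof}

Inequality \eqref{eq-main} is the prediction error bound of \citet[Section~3.2]{CHS25}, and \eqref{eq-refined} is the refined bound from their appendix. The class need not be convex, star-shaped or well specified.

\subsection{Two Lemmas Behind the Bound}

The first lemma holds all of the empirical process theory that we use. We apply it with $a=0$; the general offset $a$ is there for the induction.

\begin{lemma}[Exponential comparison]\label{lem-comparison}
Let $z_i=(x_i,y_i)$, $i\in[n]$, be independent, and let $\cG$ be a nonempty, uniformly bounded class of functions on $\mathcal X$. Suppose that functions $(g_f)_{f\in\cG}$ satisfy
\[
|g_f(z)|\le\tfrac14,\qquad |g_f(z)-g_{f'}(z)|\le K|f(x)-f'(x)|
\]
for all $f,f'\in\cG$ and $z=(x,y)$. Put $U_i(f)=\EE g_f(z_i)-g_f(z_i)-2\var g_f(z_i)$. Then, for every bounded $a:\cG\to\RR$,
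\begin{equation}\label{eq-comparison}
\log\EE\exp\sup_{f\in\cG}\Big\{a(f)+\sum_{i=1}^nU_i(f)\Big\}
\le
\EE\sup_{f\in\cG}\Big\{a(f)+8K\sum_{i=1}^n\varepsilon_if(x_i)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app-comparison}.
\end{proof}

The second lemma bounds the excess risk averaged over the training window, $\Ebar(f)=\frac1n\sum_{i=1}^n\cE_{\tau_i}(f)$. Drift plays no part in it.

\begin{lemma}[Error within the window]\label{lem-window}
In the setting of Theorem~\ref{thm-main}, $\Ebar(\widehat f)\le3\Ebar(\bar f)+\gamma$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app-window}.
\end{proof}

Theorem~\ref{thm-main} then follows from a deterministic comparison of $\Ebar$ with $\cE_t$.

\begin{remark}[Comparison with the original proof]
The original proof adapts Theorem~4 of \citet{Mas00}, cites symmetrization and contraction, and refers to Section~3.2 of \citet{BBM05} for the analysis of a reweighted loss class. It also needs a lemma on rescaling subroot functions. Here Lemma~\ref{lem-comparison} replaces the first three ingredients. The reweighted class and the rescaling lemma are not needed. Of the localization argument, only a union bound over dyadic shells remains.
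\end{remark}

\section{Adaptive Model Selection}\label{sec-select}

\citet{CHS25} combine their bound with an algorithm, ATOMS, that chooses the class and the window from validation data. We include a complete proof of the resulting guarantees.

\subsection{Pairwise Comparisons and Their Guarantees}

Each past period supplies validation observations, separate from the training data. Let $m_\ell\ge1$ be their number in the last $\ell$ periods. Fix $\delta'\in(0,1/3]$ and put $\kappa=\log(2/\delta')>1$.

To compare $f_1$ with $f_2$, form $u_s=(f_1(x_s)-y_s)^2-(f_2(x_s)-y_s)^2$ for each validation observation $s$. Let $\widehat\Delta_\ell$ and $\widehat v_\ell^{\,2}$ be the sample mean and sample variance (with divisor $m_\ell-1$) of the $u_s$ in the last $\ell$ periods. Define
\[
\widehat\psi_\ell=\widehat v_\ell\sqrt{\frac{2\kappa}{m_\ell}}+\frac{64M^2\kappa}{3(m_\ell-1)},
\qquad
\widehat\phi_\ell=\max_{i\in[\ell]}\big(|\widehat\Delta_\ell-\widehat\Delta_i|-\widehat\psi_\ell-\widehat\psi_i\big)_+,
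\]
with $\widehat\psi_\ell=8M^2$ if $m_\ell=1$. Let $\widehat\ell$ minimize $\widehat\phi_\ell+\widehat\psi_\ell$ over $[t-1]$. The winner is $f_1$ if $\widehat\Delta_{\widehat\ell}\le0$, and $f_2$ otherwise.

Given $\Lambda$ candidates, ATOMS repeatedly draws a pivot at random from the survivors and keeps only those that beat it. It returns the first pivot that no other survivor beats.

\begin{theorem}[Near-optimal comparison and selection]\label{thm-select}
Under Assumptions~\ref{as-indep} and~\ref{as-bounded}, let the candidates $f_1,\dots,f_\Lambda$ be bounded by $M$ and independent of the validation data. Put $\eta=M^2\min_{\ell\in[t-1]}\{V_\ell+\kappa/m_\ell\}$. There is a universal constant $C$ for which the following hold.
\begin{enumerate}
\item With probability at least $1-3t\delta'$, the winner between $f_1$ and $f_2$ has excess risk at most $3\min\{\cE_t(f_1),\cE_t(f_2)\}+C\eta$.
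\item With probability at least $1-3t\Lambda^2\delta'$, the output $\widetilde f$ of ATOMS has $\cE_t(\widetilde f)\le9\min_{j\in[\Lambda]}\cE_t(f_j)+4C\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app-select}.
\end{proof}

The choices $\delta'=\delta/(3t)$ and $\delta'=\delta/(3\Lambda^2t)$ give the comparison and selection theorems of \citet{CHS25}, here without a logarithmic factor on $V_\ell$.

\subsection{Selecting the Class and the Window Together}

\begin{theorem}[Near-optimal joint selection]\label{thm-joint}
Let Assumption~\ref{as-indep} hold, and let $\mathscr F$ be a finite collection of classes satisfying Assumption~\ref{as-bounded}. Suppose that every period has $c$ times as many training observations as validation observations. For $\delta\in(0,1)$, run ATOMS with $\delta'=\delta/(6|\mathscr F|^2t^3)$ on the least squares fits for all $\cF\in\mathscr F$ and $k\in[t-1]$. With probability at least $1-\delta$,
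\[
\cE_t(\widetilde f)\lesssim\min_{\cF\in\mathscr F,\ k\in[t-1]}\bigg\{\min_{f\in\cF}\cE_t(f)+M^2\bigg(r_{t,k}(\cF)+\frac{(1+c)\log(t|\mathscr F|/\delta)}{n_{t,k}}+V_k\bigg)\bigg\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app-joint}.
\end{proof}

\section{Conclusions}\label{sec-conclusions}

The prediction error bound follows from an inequality about one observation, an induction, and a union bound. The cost is the constant factor in \eqref{eq-comparison}: Lemma~\ref{lem-comparison} controls the upper tail of a supremum but does not give concentration around its mean. This suffices for oracle inequalities stated up to universal constants, and we have not tried to make those constants small. The lemma applies to any bounded Lipschitz loss. Its induction uses independence to exchange two expectations, so dependent data would need a further idea.

\appendix

\section{Proofs for Section~\ref{sec-tradeoff}}\label{app-tradeoff}

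\subsection{Proof of Lemma~\ref{lem-comparison}}\label{app-comparison}

\paragraph{One observation.} Let $n=1$ and drop the index. Write
\[
\xi_f=\EE g_f(z)-g_f(z)\in[-\tfrac12,\tfrac12],\qquad b(f)=a(f)-2\EE\xi_f^2.
\]
We may assume that $b$ attains its supremum at some $h\in\cG$. Indeed, this is achieved by raising $a$ at a near-maximizer by an arbitrarily small amount, which changes each side of \eqref{eq-comparison} by at most that amount. Adding a constant to $a$, we may also assume $b(h)=0$. Thus $b\le0$ and $a(h)=2\EE\xi_h^2$. Define
\[
W=\sup_f\{b(f)+\xi_f\},\qquad H=\sup_f\big\{b(f)+8K|f(x)-h(x)|\big\}.
\]
We show that $(a(h)+\EE H)/2$ lies between the two sides of \eqref{eq-comparison}.

For every $f$, we have $|g_f(z)-g_h(z)|\le(H-b(f))/8$. Using this once pointwise and once in expectation gives
\[
b(f)+\xi_f-\xi_h\le b(f)+\frac{H+\EE H-2b(f)}8\le\frac{H+\EE H}8,
\]
since $b(f)\le0$. Hence $\EE(W-\xi_h)\le\EE H/4$. Next, $\xi_h\le W\le\frac12$, and the exponential has slope below $2$ on $(-\infty,\frac12]$. Therefore
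\[
e^W\le e^{\xi_h}+2(W-\xi_h)\le1+\xi_h+\xi_h^2+2(W-\xi_h).
\]
It follows that the left side of \eqref{eq-comparison} satisfies
\[
\log\EE e^W\le\EE e^W-1\le\EE\xi_h^2+2\EE(W-\xi_h)\le\frac{a(h)+\EE H}2.
\]
For the right side, average over the two values of $\varepsilon$:
\[
\EE_\varepsilon\sup_f\{a(f)+8K\varepsilon f(x)\}
=\frac12\sup_{f,f'}\big\{a(f)+a(f')+8K|f(x)-f'(x)|\big\}
\ge\frac{a(h)+H}2.
\]
The absolute value is allowed because $f$ and $f'$ can be swapped. The inequality takes $f'=h$ and uses $a\ge b$. Taking expectations settles the case $n=1$.

\paragraph{Induction.} Let $\EE'$ integrate over $(z_i,\varepsilon_i)_{i<n}$, and let $\EE_n$ integrate over $(z_n,\varepsilon_n)$. Put $A(f)=a(f)+8K\sum_{i<n}\varepsilon_if(x_i)$ and
\[
Y=\sup_f\{A(f)+U_n(f)\},\qquad T=\EE_n\sup_f\{A(f)+8K\varepsilon_nf(x_n)\}.
\]
For fixed $z_n$, apply the induction hypothesis with offset $a+U_n$. This bounds the left side of \eqref{eq-comparison} by $\log\EE_ne^{\EE'Y}$. For fixed $(z_i,\varepsilon_i)_{i<n}$, the case of one observation with offset $A$ gives $\EE_ne^{Y-T}\le1$. By Jensen's inequality,
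\[
\EE_ne^{\EE'Y-\EE'T}\le\EE'\EE_ne^{Y-T}\le1.
\]
So the left side of \eqref{eq-comparison} is at most $\EE'T$, which is the right side. \qed

\subsection{Proof of Lemma~\ref{lem-window}}\label{app-window}

Let $\lambda=1/(256M^2)$ and $g_f(z)=\lambda[(f(x)-y)^2-(\bar f(x)-y)^2]$. These functions satisfy the hypotheses of Lemma~\ref{lem-comparison} with $K=4M\lambda$. Writing $G(f)=\Ebar(f)-\Ebar(\bar f)$, we have
\begin{equation}\label{eq-moments}
\sum_i\EE g_f(z_i)=\lambda nG(f),\qquad
2\sum_i\var g_f(z_i)\le2K^2n\rho(f)=\frac{\lambda n\rho(f)}8.
\end{equation}
For $j\ge0$, put
\[
Z_j=\sup_{f\in\cF:\ \rho(f)\le4^{j+2}\gamma}\ \sum_iU_i(f),\qquad
w_j=\frac{4^j\lambda n\gamma}2,\qquad \theta_j=2^{-j-1}.
\]
Taking $f=\bar f$ shows that $Z_j\ge0$.

Suppose that $\Ebar(\widehat f)>3\Ebar(\bar f)+\gamma$. Then $G(\widehat f)>\gamma$, and the triangle inequality through each $f_{\tau_i}^*$ gives
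\[
\rho(\widehat f)\le2\Ebar(\widehat f)+2\Ebar(\bar f)\le4G(\widehat f).
\]
By the definition of $\widehat f$, we have $\sum_ig_{\widehat f}(z_i)\le0$. Hence \eqref{eq-moments} yields $\sum_iU_i(\widehat f)\ge\lambda nG(\widehat f)/2$. For the $j$ with $4^j\gamma<G(\widehat f)\le4^{j+1}\gamma$, we conclude that $Z_j\ge w_j$. It remains to show that $\sum_j\PP(Z_j\ge w_j)\le\delta$.

By \eqref{eq-gamma}, we have $\gamma>r$, $M\sqrt r\le2^{-9}\sqrt\gamma$ and $w_j/4\ge\log(1/\delta)$. Lemma~\ref{lem-comparison} and \eqref{eq-radius} therefore give
\[
\log\EE e^{Z_j}\le32M\lambda n\sqrt{4^{j+2}\gamma r}\le2^{j-2}\lambda n\gamma=\theta_jw_j.
\]
Apply Markov's inequality to $e^{Z_j}-1\ge0$:
\[
\PP(Z_j\ge w_j)\le\frac{e^{\theta_jw_j}-1}{e^{w_j}-1}
\le\frac{2\theta_j(e^{w_j/2}-1)}{e^{w_j}-1}
=\frac{2\theta_j}{e^{w_j/2}+1}
\le\theta_je^{-w_j/4}\le\theta_j\delta.
\]
The second inequality uses convexity of the exponential and $2\theta_j\le1$. Since $\sum_{j\ge0}\theta_j=1$, the lemma follows. \qed

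\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}

Work on the event of Lemma~\ref{lem-window}, and let $\tau$ be a period in the window.

For every $f:\mathcal X\to[-M,M]$, the squared loss lies in $[0,4M^2]$, so $|L_\tau(f)-L_t(f)|\le4M^2V_k$. The same bound holds for the difference of the minima over such $f$, namely $L_\tau(f_\tau^*)$ and $L_t(f_t^*)$. Thus $|\Ebar-\cE_t|\le8M^2V_k$ on $\cF$. Applying this to $\widehat f$ and $\bar f$ gives \eqref{eq-main}.

For \eqref{eq-refined}, note that every $f\in\cF$ satisfies
\begin{align*}
\cE_t(f)&\le2\|f-f_\tau^*\|_t^2+2\|f_\tau^*-f_t^*\|_t^2\le2\cE_\tau(f)+2\Gamma_k,\\
\cE_\tau(f)&\le\|f-f_\tau^*\|_t^2+D_\tau\le2\cE_t(f)+2\Gamma_k.
\end{align*}
Averaging over the window gives
\[
\cE_t(\widehat f)\le2\Ebar(\widehat f)+2\Gamma_k\le6\Ebar(\bar f)+2\gamma+2\Gamma_k\le12\cE_t(\bar f)+2\gamma+14\Gamma_k,
\]
as claimed. \qed

\section{Proofs for Section~\ref{sec-select}}

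\subsection{Proof of Theorem~\ref{thm-select}}\label{app-select}

The first step below is the argument of \citet{GLe08}, as used by \citet{HHW24}. The last is the tournament argument of \citet{CHS25}.

We use the empirical Bernstein inequality of \citet[Theorem~11]{MPo09}, which has the same form as $\widehat\psi_\ell$. Let $X_1,\dots,X_m\in[0,1]$ be independent, not necessarily identically distributed, with $m\ge2$, sample mean $\bar X$ and sample variance $\widehat v^{\,2}$. Then, with probability at least $1-\delta'$,
\begin{equation}\label{eq-MP}
\EE\bar X-\bar X\le\widehat v\sqrt{\frac{2\log(2/\delta')}m}+\frac{7\log(2/\delta')}{3(m-1)}.
\end{equation}
Condition on the candidates, and fix a window $\ell$ attaining the minimum in $\eta$. Put $\Delta=\cE_t(f_1)-\cE_t(f_2)$ and $S=\cE_t(f_1)+\cE_t(f_2)$.

\paragraph{The selected window.} Since $|u_s|\le4M^2$, we have $|\EE\widehat\Delta_i-\Delta|\le8M^2V_\ell\le8\eta$ for $i\in[\ell]$. Apply \eqref{eq-MP} to $\frac12\pm u_s/(8M^2)$ on each of these windows. Outside an event of probability at most $2\ell\delta'$,
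\[
|\widehat\Delta_i-\Delta|\le\widehat\psi_i+8\eta\qquad\text{for all }i\in[\ell].
\]
(This is automatic when $m_i=1$.) Consequently $\widehat\phi_\ell\le16\eta$. Whichever of $\ell$ and $\widehat\ell$ is larger, the definitions of $\widehat\phi$ and $\widehat\ell$ give
\[
|\widehat\Delta_{\widehat\ell}-\widehat\Delta_\ell|
\le(\widehat\phi_{\widehat\ell}+\widehat\psi_{\widehat\ell})+(\widehat\phi_\ell+\widehat\psi_\ell)
\le2(\widehat\phi_\ell+\widehat\psi_\ell).
\]
Hence $|\widehat\Delta_{\widehat\ell}-\Delta|\le3\widehat\psi_\ell+40\eta$.

\paragraph{The confidence width.} We have $u_s^2\le16M^2(f_1(x_s)-f_2(x_s))^2$ and $u_s^2\le16M^4$. Changing measure to $P_t$ shows that $\EE u_s^2\le32M^2S+16M^4V_\ell$ for $s$ in window $\ell$. The variables $X_s=u_s^2/(16M^4)$ lie in $[0,1]$, so $\EE e^{X_s}\le1+2\EE X_s\le e^{2\EE X_s}$. By Markov's inequality, $\sum_sX_s\le2\sum_s\EE X_s+\kappa$ outside an event of probability at most $e^{-\kappa}\le\delta'$. For $m_\ell\ge2$, this gives
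\[
\widehat v_\ell^{\,2}\le\frac2{m_\ell}\sum_su_s^2\le128M^2(S+\eta),
\qquad\text{and so}\qquad
\widehat\psi_\ell\le16\sqrt{S\eta}+59\eta.
\]
The last bound also holds for $m_\ell=1$, since then $\widehat\psi_\ell=8M^2\le8\eta$.

Thus, with probability at least $1-3t\delta'$,
\[
|\widehat\Delta_{\widehat\ell}-\Delta|\le48\sqrt{S\eta}+217\eta\le\tfrac12(S+C\eta)
\]
for a universal $C$. The winner's excess risk exceeds the loser's by at most $|\widehat\Delta_{\widehat\ell}-\Delta|$. Rearranging,
\begin{equation}\label{eq-match}
\cE_t(\text{winner})\le3\,\cE_t(\text{loser})+C\eta,
\end{equation}
which proves part~1.

\paragraph{The tournament.} With probability at least $1-3t\Lambda^2\delta'$, inequality \eqref{eq-match} holds for every ordered pair of candidates. The best candidate either equals or loses to some pivot. That pivot either equals or loses to the output $\widetilde f$. Two applications of \eqref{eq-match} prove part~2. \qed

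\subsection{Proof of Theorem~\ref{thm-joint}}\label{app-joint}

There are $\Lambda=|\mathscr F|(t-1)$ candidates, and they depend only on the training data. Apply \eqref{eq-main} to each with failure probability $\delta/(2\Lambda)$. Also apply part~2 of Theorem~\ref{thm-select}, whose failure probability is at most $3t\Lambda^2\delta'\le\delta/2$. For every $k$, taking $\ell=k$ gives $\eta\le M^2(V_k+c\kappa/n_{t,k})$. Since $t\ge2$, both $\kappa$ and $\log(2\Lambda/\delta)$ are $\lesssim\log(t|\mathscr F|/\delta)$. Combining the two bounds and minimizing over $(\cF,k)$ proves the theorem. \qed

\end{document}
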